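\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{defin}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{as}{Assumption}
\def\K{\mathcal{K}}
\def\Ki{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\G{\mathcal{G}}
\def\Cu{\mathcal{C}}
\def\one{\mathbf{1}}
\def\Id{\mathrm{Id}}
\def\sign{\mathrm{sign}}

\title{Sharp Exponents for the Integral ISS Settling Time\\ of Switched and Time-varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For switched and time-varying systems, integral input-to-state stability (iISS) is known to follow from zero-input uniform asymptotic stability and a bounded-energy bounded-state estimate. The known proof turns a zero-input settling time $T$ into an iISS settling time of order $Te^{LT}$, where $L$ is a Lipschitz constant of the zero-input dynamics. We find the infimum of the exponents $\theta$ for which a bound $Ce^{\theta LT}$ always holds, when the gains are fixed and $C$ may depend on the energy estimate, the radii involved and bounds on the vector field. It equals $1/2$ for Lipschitz systems, $n/(2n+2)$ for $n$-dimensional systems whose Jacobian is uniformly H\"older of order at least $1/n$, and $(n-1)/(2n)$ for non-switched time-invariant systems with Lipschitz Jacobian and $n\ge2$. For $n\ge 2$, the H\"older order $1/n$ cannot be lowered.
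\end{abstract}

\section{Introduction}

Input-to-state stability \cite{sontag89} and its integral variant, iISS \cite{sontag98}, bound the state of a system by a transient term plus a term due to the input. In the iISS case the second term measures input energy. The transient term then tells how long an input of small energy can keep the state away from the origin.

Angeli, Sontag and Wang \cite{asw} proved that a time-invariant system is iISS exactly when it is globally uniformly asymptotically stable under zero input (0-GUAS) and has the uniformly bounded energy bounded state (UBEBS) property. Haimovich and Mancilla-Aguilar \cite{hm} extended this equivalence to time-varying systems under any set of switching signals, where converse Lyapunov theorems are not at hand. Versions for impulsive \cite{hmc} and infinite-dimensional \cite{mrh} systems followed.

The proof in \cite{hm} is constructive. If the unforced system is $L$-Lipschitz and settles in time $T$, then the iISS estimate obtained there settles in a time of order $Te^{LT}$. The exponential comes from Gronwall's inequality. A factor of the same kind appears in the gradient bounds of textbook converse Lyapunov functions \cite[Theorem 4.14]{khalil}, and the later proof in \cite{mrh} keeps the scheme of \cite{hm}. We are not aware of work that decides how much of this loss is necessary. The examples in \cite{sk,th} address a different matter, namely unbounded responses to integrable inputs.

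The main contribution of this note is the best possible exponent $\theta$ in a bound $Ce^{\theta LT}$ for the iISS settling time, in the sense of Definition~\ref{def:exp} below. For smooth systems it depends on the state dimension $n$:
\begin{center}
\begin{tabular}{lc}
\hline
zero-input dynamics & optimal exponent\\ \hline
Lipschitz & $1/2$\\
Jacobian H\"older of order $a\ge 1/n$ & $n/(2n+2)$\\
time-invariant, Lipschitz Jacobian, $n\ge2$ & $(n-1)/(2n)$\\ \hline
\end{tabular}
\end{center}
Thus the exponent $1$ of \cite{hm} can always be halved, and for smooth systems switching costs exactly one dimension. A second contribution is that, for $n\ge2$, the exponent in the second row is strictly larger when $a<1/n$. A third is a single iISS system whose zero-input settling time grows linearly with the initial state, while its iISS settling time grows exponentially for every choice of gains. All our examples are dissipative, so the sufficient conditions of \cite[Theorem 2a)]{hm} suffer the same loss.

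The upper bound in the first row is elementary. The other two rest on a shadowing result that needs no hyperbolicity (Lemmas~\ref{lem:lin} and~\ref{lem:shadow}). Reducing shadowing to an inhomogeneous linear equation is standard, and so is the fact that contraction followed by expansion obstructs it. The closest works are those of Tikhomirov. In \cite{tik1}, hyperbolicity is deduced from good shadowing on \emph{all} finite windows, and \cite{tik2} treats typical pseudotrajectories of linear skew products. We need \emph{one} good window for an arbitrary system. We find it by combining Pliss's selection argument \cite{pliss}, parallel sums of matrices \cite{ad}, and a determinant count suggested by the argument of Craig and Simon \cite{cs}.

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} contains the single-system example, and Section~\ref{sec:concl} lists what remains open.

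\textbf{Notation.} We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $'$ for transposition. Symmetric matrices are ordered as quadratic forms. $\bar B_R$ is the closed ball of radius $R$ about the origin, $\one=(1,\dots,1)'$ and $s_+=\max\{s,0\}$. The classes $\K$, $\Ki$ and $\KL$ are the usual ones.

\section{Preliminaries}
\label{sec:prel}

\subsection{Systems and stability properties}

As in \cite{hm}, we study
\begin{align}\label{eq:sys}
\dot x=f(t,x,u,\sigma),\qquad x(t)\in\R^n .
\end{align}
Inputs are measurable and locally essentially bounded. The signal $\sigma$ belongs to a given set $\S$ of piecewise constant, right-continuous functions with values in an index set. The map $f(t,\xi,\mu,i)$ is measurable in $t$ and continuous in $(\xi,\mu)$, and $f_0(t,\xi,i):=f(t,\xi,0,i)$ vanishes at $\xi=0$.

Each estimate below is required for all $t\ge t_0\ge0$, all inputs, all $\sigma\in\S$ and all solutions, and includes forward completeness. For $\chi\in\K$ write $E_\chi=\int_{t_0}^t\chi(|u(\tau)|)\,d\tau$. The system is iISS if
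\begin{align}\label{eq:iiss}
|x(t)|\le\beta(|x(t_0)|,t-t_0)+\rho(E_\chi)
\end{align}
for some $\beta\in\KL$ and $\rho,\chi\in\K$. It is 0-GUAS if such a bound holds for $u=0$. It is UBEBS if
\begin{align}\label{eq:ubebs}
|x(t)|\le\alpha_1(|x(t_0)|)+\alpha_2(E_\chi)
\end{align}
for some $\alpha_1,\alpha_2\in\Ki$ and $\chi\in\K$. The definition in \cite{hm} allows an additive constant in \eqref{eq:ubebs}, which Lemma~4 there removes under 0-GUAS. By \cite[Theorem 1]{hm}, iISS is equivalent to 0-GUAS plus UBEBS under mild conditions, which hold if $f$ is locally Lipschitz in $(\xi,\mu)$ uniformly in $t$ and $i$.

\subsection{Settling times}

\begin{defin}
Let $r>\varepsilon>0$ and $\rho,\chi\in\K$. The iISS settling time $T_{\rho,\chi}(r,\varepsilon)$ is the least $T\in[0,\infty]$ such that
\[
|x(t_0)|\le r,\quad t\ge t_0+T\quad\Longrightarrow\quad |x(t)|\le\varepsilon+\rho(E_\chi).
\]
The zero-input settling time $T_0(r,\varepsilon)$ is defined in the same way, with $u=0$ only.
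\end{defin}

If \eqref{eq:iiss} holds, then $\beta(r,t)>\varepsilon$ for all $t<T_{\rho,\chi}(r,\varepsilon)$. A lower bound on $T_{\rho,\chi}$ therefore constrains every $\beta$ that can accompany $\rho$ and $\chi$.

\subsection{Assumptions and exponents}

Fix $r>\varepsilon>0$.
\begin{as}\label{as:1}
Estimate \eqref{eq:ubebs} holds. With
\[
\varepsilon_0:=\alpha_1^{-1}(\varepsilon)/2,\qquad R:=2\alpha_1(r)+\varepsilon_0,
\]
the time $T_0:=T_0(R,\varepsilon_0)$ is finite, and there are $L,b>0$ such that, for all $t$, $i$, $\mu$ and all $\xi,\tilde\xi\in\bar B_R$,
\begin{align}
|f_0(t,\xi,i)-f_0(t,\tilde\xi,i)|&\le L|\xi-\tilde\xi|,\notag\\
|f(t,\xi,\mu,i)-f_0(t,\xi,i)|&\le b\,\chi(|\mu|).\label{eq:b}
\end{align}
\end{as}
Condition \eqref{eq:b} is a quantitative strengthening of the continuity in $\mu$ assumed in \cite{hm}. It holds, for instance, for control-affine systems with bounded input matrix when $\chi(s)\ge s$.
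\begin{as}\label{as:2}
The map $f_0(t,\cdot,i)$ is $C^1$, and there are $K>0$ and $a\in(0,1]$ such that, for all $t$, $i$ and $\xi,\tilde\xi\in\bar B_R$,
\[
\|\partial_\xi f_0(t,\xi,i)-\partial_\xi f_0(t,\tilde\xi,i)\|\le K|\xi-\tilde\xi|^a .
\]
\end{as}

By the \emph{data} we mean $n,r,\varepsilon,\alpha_1,\alpha_2,\chi,L,b$, together with $K,a$ when Assumption~\ref{as:2} is imposed. The data do not include $T_0$ or $\S$.
\begin{defin}\label{def:exp}
A number $\theta$ is admissible for a class of systems if, for every choice of data, there is $C$ such that
\begin{align}\label{eq:main}
T_{2\alpha_2,\chi}(r,\varepsilon)\le Ce^{\theta LT_0}
\end{align}
for all systems in the class with those data. The optimal exponent of the class is the infimum of the admissible numbers.
\end{defin}
The gain $2\alpha_2$ is the one used in the attractivity step of \cite{hm}. Our lower bounds hold for every fixed $\rho$ in its place.

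\section{Upper Bounds on the iISS Settling Time}
\label{sec:upper}

\begin{teo}\label{thm:upper}
Let Assumption~\ref{as:1} hold. Then \eqref{eq:main} holds, with $C$ depending only on $\theta$ and the data, in each of these cases:
\begin{enumerate}[a)]
\item $\theta=1/2$.
\item Assumption~\ref{as:2} holds with $a\ge1/n$, and $\theta>n/(2n+2)$.
\item Assumption~\ref{as:2} holds with $a=1$, $f_0$ depends on neither $t$ nor $i$, $n\ge2$, and $\theta>(n-1)/(2n)$.
\end{enumerate}
\end{teo}

Fix $\sigma\in\S$ and put $F(t,\xi)=f_0(t,\xi,\sigma(t))$. A \emph{curve} is an absolutely continuous map $x$ from a compact subinterval of $[0,\infty)$ into $\bar B_{R-\varepsilon_0}$. Its \emph{defect} is $w=\dot x-F(t,x)$. It is \emph{shadowed} on an interval $J$ if some solution of $\dot z=F(t,z)$ satisfies $|z-x|\le\varepsilon_0$ on $J$. Such a $z$ starts in $\bar B_R$, so
\begin{align}\label{eq:obs}
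\begin{gathered}
\text{if $x$ is shadowed on $[t_1-T,t_1]$ and $T\ge T_0$,}\\
\text{then $|x(t_1)|\le2\varepsilon_0$.}
\end{gathered}
\end{align}

Parts b) and c) use the following notion and three lemmas, which are proved in the Appendix.
\begin{defin}
Let $J$ be a compact interval with midpoint $s$. An integrable matrix function $A$ is $(\kappa,D)$-solvable on $J$ if there is a linear map $\G$ that assigns to each $g\in L^1(J)$ a solution $y=\G g$ of $\dot y=A(t)y+g$ with
\[
|y(t)|\le De^{\kappa L|t-s|}\int_J|g|,\qquad t\in J.
\]
\end{defin}
If $\|A\|\le L$, the choice $y(s)=0$ gives $\kappa=1$. The key fact is that a better rate is always available somewhere.
\begin{lema}\label{lem:lin}
Let $n/(n+1)<\kappa<1$. There are $M,D\ge1$, depending only on $n,L,\kappa$, with the following property. If $T\ge1$, $I$ is an interval of length $MT$, and $A:I\to\R^{n\times n}$ is measurable with $\|A\|\le L$, then $A$ is $(\kappa,D)$-solvable on some subinterval of length $T$.
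\end{lema}
\begin{lema}\label{lem:shadow}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $1/(1+a)<\kappa<1$. There is $c>0$, depending only on $\kappa$ and the data, such that a curve $x$ on an interval $J$ of length $T$ is shadowed on $J$ whenever $A(t)=\partial_\xi F(t,x(t))$ is $(\kappa,D)$-solvable on $J$, $D\ge1$, and
\[
\int_J|w|\le c\,D^{-1-1/a}e^{-\kappa LT/2}.
\]
\end{lema}
\begin{lema}\label{lem:visit}
In cases b) and c) of Theorem~\ref{thm:upper} there are $M,T_*\ge1$, depending only on $\theta$ and the data, with the following property. If $T\ge\max\{T_0,T_*\}$, then every curve on an interval $I$ of length $MT$ with $\int_I|w|\le e^{-\theta LT}$ meets $\bar B_{2\varepsilon_0}$.
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The first reduction is that of \cite{hm}. Let $|x(t_0)|\le r$ and $t\ge t_0$. If $\alpha_2(E_\chi)\ge\alpha_1(r)$, then \eqref{eq:ubebs} gives $|x(t)|\le2\alpha_2(E_\chi)$. Otherwise $|x|\le2\alpha_1(r)$ on $[t_0,t]$. Then $x$ is a curve there and, by \eqref{eq:b},
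\[
\int_{t_0}^t|w|\le W:=b\,\alpha_2^{-1}(\alpha_1(r)).
\]
It is enough to find $t_1\in[t_0,t]$ with $|x(t_1)|\le2\varepsilon_0$, since \eqref{eq:ubebs} with initial time $t_1$ then gives $|x(t)|\le\varepsilon+\alpha_2(E_\chi)$.

a) Put $\ell=4We^{LT_0/2}/(L\varepsilon_0)$ and suppose that $t\ge t_0+T_0+\ell$. The function $m(s)=\int_{t_0}^te^{-L|\tau-s|}|w(\tau)|\,d\tau$ has integral at most $2W/L$ over $\R$. Hence $m(s)\le\varepsilon_0e^{-LT_0/2}/2$ for some $s\in[t_0+T_0/2,\,t_0+T_0/2+\ell]$. Solve $\dot z=F(\cdot,z)$ with $z(s)=x(s)$ in both time directions. While $z$ stays in $\bar B_R$, Gronwall's inequality gives $|z(\tau)-x(\tau)|\le e^{L|\tau-s|}m(s)$. This is at most $\varepsilon_0/2$ for $|\tau-s|\le T_0/2$. So $z$ stays in $\bar B_R$ for these times, and \eqref{eq:obs} applies.

b), c) Choose $\tilde\theta<\theta$ that still satisfies the hypothesis, and apply Lemma~\ref{lem:visit} with $\tilde\theta$. Put $T=\max\{T_0,T_*\}$ and $N=\lceil We^{\tilde\theta LT}\rceil$. If $t\ge t_0+NMT$, then one of $N$ consecutive subintervals $I$ of length $MT$ has $\int_I|w|\le e^{-\tilde\theta LT}$, and the lemma provides $t_1$. Finally, $NMT\le Ce^{\theta LT_0}$.
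\end{IEEEproof}

\section{Optimality of the Exponents}
\label{sec:lower}

\begin{teo}\label{thm:lower}
Fix $n\ge1$, $L>0$, $r>\varepsilon>0$ and $\theta>0$, and consider any of these cases:
\begin{enumerate}[a)]
\item $\theta<1/2$.
\item $\theta<n/(2n+2)$.
\item $n\ge2$ and $\theta<(n-1)/(2n)$.
\item $n\ge2$, $0<a<1/n$ and $\theta<5/(10+8/n+2a)$.
\end{enumerate}
There are $\lambda_0>0$ and, for every large $T$, a system $\dot x=f_0(x,\sigma)+u$ on $\R^n$ with $\S=\{\sigma_T\}$ such that:
\begin{enumerate}[i)]
\item In a), b) and d) there are finitely many modes, independent of $T$, and $\sigma_T$ is periodic. In c) there is one mode, which depends on $T$.
\item The modes are globally $L$-Lipschitz. In b) and c) they are $C^\infty$, with second derivatives bounded independently of $T$. In d) their Jacobians are globally H\"older of order $a$.
\item $|x(t)|\le3|x(t_0)|+3\int_{t_0}^t|u|$.
\item If $u=0$, then $|x(t)|\le2e^{-\lambda_0(t-t_0-T)_+}|x(t_0)|$.
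\item For all $\rho,\chi\in\K$, with $\chi(s)=s$ in case c), we have $T_{\rho,\chi}(r,\varepsilon)\ge e^{\theta LT}$ once $T$ exceeds a threshold depending on $\rho$ and $\chi$.
\end{enumerate}
\end{teo}

By ii) and iii), these systems have the same data for all $T$. By iv), $T_0\le T+\lambda_0^{-1}\log(2R/\varepsilon_0)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the three optimal exponents listed in the Introduction. Since $5/(10+8/n+2a)>n/(2n+2)$ for $a<1/n$, case d) shows that the order $1/n$ in Theorem~\ref{thm:upper}b) is sharp for $n\ge2$.

In the construction, solutions can linger only near the point $\one$. There each coordinate alternately contracts and expands. A tiny push, given when a coordinate starts to expand, prevents any solution from staying near $\one$ during both phases. Staggering the $n$ coordinates produces $n$ such moments per period. An input that cancels the pushes costs very little energy.

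Fix $a\in(0,1]$ and a smooth nondecreasing $\zeta:[0,\infty)\to[0,1]$ with $\zeta(s)=s$ near $0$ and $\zeta(s)=1$ for $s\ge1/16$. For $\iota\in[0,1]$ put
\[
\psi_\iota(\xi)=\iota+(1-\iota)\,\zeta(|\xi-\one|^{1+a}).
\]
Then $\psi_\iota\ge\max\{\iota,\psi_0\}$, $\psi_\iota(\one)=\iota$, and $\psi_\iota=1$ outside the cube $\Cu=(3/4,5/4)^n$. Given $\lambda\in(0,1)$, take a smooth odd $\varphi:\R\to\R$ with $|\varphi'|\le1$ and $|\varphi|\le\lambda/4$, such that $\varphi(y)=y$ near $0$, $\varphi>0$ on $(0,1/2)$ and $\varphi=0$ on $[1/2,\infty)$. Consider
\begin{align}\label{eq:model}
\dot x_j=\varsigma_j\,\varphi(x_j-1)-\lambda\psi_\iota(x)\,x_j+u_j,\quad j=1,\dots,n.
\end{align}
For fixed $\varsigma\in[-1,1]^n$ and $\iota$, the right-hand side is Lipschitz in $x$ with constant $L_\lambda=1+c_1\lambda$, where $c_1$ does not depend on $\lambda$. The next lemma is proved in the Appendix.

\begin{lema}\label{lem:model}
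Let $x$ solve \eqref{eq:model} with measurable $\varsigma_j(t)\in[-1,1]$ and $\iota(t)\in[0,1]$.
\begin{enumerate}[1)]
\item $V(x(t))\le V(x(t_0))+\int_{t_0}^t|u|$ for a fixed function $V$ with $|\xi|/3\le V(\xi)\le|\xi|$.
\item If $u=0$, the times at which $x\in\Cu$ form an interval, called the sojourn. If its length is at most $T$, then iv) holds with $\lambda_0=\lambda/2$.
\item Let $u=0$ and $x\in\Cu$ on $[t_-,t_+]$. Let $S$ be absolutely continuous with $S(t_\pm)=0$ and $(\varsigma_j-\dot S)\varphi(x_j-1)\le0$ a.e., for some $j$. Then
\begin{align}\label{eq:valley}
c_0\int_{t_-}^{t_+}e^{-S}\psi_\iota(x)\,dt\le\sum_\pm|x_j(t_\pm)-1|\le\frac12,
\end{align}
where $c_0>0$ depends only on $\lambda$ and $\varphi$.
\end{enumerate}
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Rescaling time and state changes $L$ and $r$ at will, and preserves $LT$, the additive input and iii). So we may take $L=L_\lambda$ and $r=|\one|$. We use $a=1$ except in case d). Let $p$ be a large real parameter. In each case we choose $\eta\in(0,1)$ so that all sojourns have length at most $T$, where $T$ is an increasing affine function of $p$, and
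\begin{align}\label{eq:eta}
\eta\le Ce^{-\theta_*T}
\end{align}
with $\theta_*>\theta$ independent of $\lambda$ and $C$ independent of $p$. The number $\lambda$ is fixed so small that $\theta L_\lambda<\theta_*$. Items iii) and iv) then follow from Lemma~\ref{lem:model}. We begin with the main case.

b) The modes are indexed by $(\varsigma,\iota)\in\{-1,1\}^n\times\{0,1\}$. Let $v_k=2pk/n$ for integer $k$. Put $\varsigma_j(t)=1$ if $t-v_j\in[0,p)$ modulo $2p$, and $\varsigma_j(t)=-1$ otherwise. Put $\iota=1$ on the intervals $[v_k,v_k+\eta)$ and $\iota=0$ elsewhere.

If $j\equiv k \pmod n$, then $\varsigma_j(t)=\sign(t-v_k)$ for $0<|t-v_k|<p$. Hence, for $q\le p$, \eqref{eq:valley} applies with
\begin{align}\label{eq:S}
t_\pm=v_k\pm q,\qquad S(t)=|t-v_k|-q,
\end{align}
provided that $[t_-,t_+]$ lies in the sojourn. For $q=p$ it gives
\begin{align}\label{eq:pulse}
c_0\eta e^{p-1}\le\sum_\pm|x_j(v_k\pm p)-1|\le\frac12 .
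\end{align}
This is false for $\eta=e^{1-p}/c_0$. With that choice no sojourn contains an interval $[v_k-p,v_k+p]$, so we can take $T=2p+2p/n$. Thus \eqref{eq:eta} holds with $\theta_*=n/(2n+2)$.

a) Replace $\varsigma_j\varphi(x_j-1)$ by $-|\varphi(x_j-1)|$. This leaves two modes and keeps the Lipschitz constant. Along a solution it amounts to $\varsigma_j=-\sign(x_j-1)$, so \eqref{eq:S} is allowed about any centre. Take $v_k=k$, with $\eta$ and $\iota$ defined as in b). The same argument gives $T=2p+1$ and $\theta_*=1/2$.

d) Use the signal of b) with $\eta=e^{-5p/4}$. Let $\Delta=(1+a)p/4+\Delta_0$, with $\Delta_0\ge1$ to be chosen. Suppose that a sojourn contains $[v_k-p-\Delta,v_k+p+\Delta]$. Below, $c$ denotes positive constants independent of $p$ and $\Delta_0$.

By \eqref{eq:pulse}, $|x(t^*)-\one|\ge ce^{-p/4}$ at one of the times $t^*=v_k\pm p$. We have $|\dot x|\le L_\lambda|x-\one|+\lambda\sqrt n\,\iota$, and $\eta=o(e^{-p/4})$. For large $p$, Gronwall's inequality therefore extends this lower bound, with a smaller $c$, to $|t-t^*|\le1$. For these times $\psi_\iota(x)\ge ce^{-(1+a)p/4}$.

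Let $v_l$ be the grid point nearest to $t^*$ in the closed interval between $v_k$ and $t^*$. The distance $d=|v_l-t^*|$ is $0$ for even $n$ and $p/n\le p/3$ for odd $n$. Since $a<1/2$, we have $q:=d+\Delta\le p$ for large $p$. The interval $[v_l-q,v_l+q]$ lies in the sojourn. It contains $[t^*-1,t^*+1]$, on which $q-|t-v_l|\ge\Delta-1$. So \eqref{eq:valley} and \eqref{eq:S} about $v_l$ give $ce^{\Delta_0}\le1/2$, which is false for a large constant $\Delta_0$. We can thus take $T=2p+2p/n+2\Delta$, and \eqref{eq:eta} holds with
\[
\theta_*=\frac{5/4}{2+2/n+(1+a)/2}=\frac5{10+8/n+2a}.
\]

c) We use \eqref{eq:model} in dimension $n-1$ and spend one dimension on a clock. Write
\[
x=(\xi_1,\dots,\xi_{n-2},\ \xi_{n-1}\cos\phi,\ \xi_{n-1}\sin\phi),\qquad\xi_{n-1}\ge0,
\]
so that $|x|=|\xi|$. Before fixing $\lambda$, choose $\gamma>0$ with $\theta_*:=(1-\gamma)(n-1)/(2n)>\theta$. Choose also a smooth odd $2\pi$-periodic function $H$ with $|H|\le1$ and $\int_0^\pi H\ge(1-\gamma)\pi$. Let $\varrho$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The unforced system consists of $\dot\phi=\pi/p$ and equation \eqref{eq:model} for $\xi$, with
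\[
\varsigma_j=\varrho(\xi_{n-1})\,H\Big(\phi-\frac{2\pi j}{n-1}\Big),\qquad\iota\equiv\eta .
\]

In the variable $x$, this field is linear where $\xi_{n-1}\le1/4$. Hence it is smooth, with second derivatives bounded independently of $p$ and $\eta$. The terms of its Jacobian that contain $\varphi'$ are diagonal in the orthonormal cylindrical frame and together have norm at most $1$. All other terms are $O(\lambda)$ if $p\ge\pi/\lambda$. So the Lipschitz constant is again $1+c_1\lambda$, with a new $c_1$. When $u$ is added to $\dot x$, the vector $\xi$ solves \eqref{eq:model} with an input of norm at most $|u|$, and Lemma~\ref{lem:model} applies.

During a sojourn $\varrho=1$. The times $v$ at which $\phi\equiv2\pi j/(n-1)$ modulo $2\pi$, for some $j$, are $2p/(n-1)$ apart. If $[v-p,v+p]$ lies in the sojourn, then $S(t)=\int_{v-p}^t\varsigma_j$ vanishes at $v\pm p$ and is at most $1-(1-\gamma)p$ on $[v,v+1]$. For $\eta=e^{1-(1-\gamma)p}/c_0$ this contradicts \eqref{eq:valley}. Thus $T=2pn/(n-1)$ will do, and \eqref{eq:eta} holds.

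It remains to prove v). In a), b) and d), the input $u=\lambda\iota(t)\one$ has the solution $x\equiv\one$. Its energy on $[0,t]$ is at most $(t+1)\eta\chi(\lambda r)$. In c), the input $u(t)=\lambda\eta x(t)$ keeps $\xi\equiv\one$, and the same energy bound holds for $\chi(s)=s$. In all cases $|x|\equiv r$. Choose $s_0>0$ with $\rho(s_0)<r-\varepsilon$. Then
\[
T_{\rho,\chi}(r,\varepsilon)+1\ge\frac{s_0}{\eta\,\chi(\lambda r)} .
\]
Now v) follows from \eqref{eq:eta} and $\theta L_\lambda<\theta_*$.
\end{IEEEproof}

\begin{remark}
By item 1) of Lemma~\ref{lem:model}, the examples are zero-output dissipative in the sense of \cite{hm}. The storage function is time-invariant and works under arbitrary switching.
\end{remark}

\section{Example}
\label{sec:ex}

In Theorem~\ref{thm:lower} the gains are fixed before $T$. We now give one system for which no choice of gains avoids an exponential loss. Take $n=a=1$. For all large integers $k$, consider the modes
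\[
\dot x=k\varsigma\,\varphi(x/k-1)-\lambda\psi_\iota(x/k)\,x+u,
\]
with $\varsigma=\pm1$ and $\iota\in\{0,1/k\}$. They are smooth, with uniformly bounded first and second derivatives. Let $\sigma_k$ be the signal of case b) on the $k$th group of modes, with $p=k$, but with pulses of height $\iota=1/k$ and length $k\eta_k\le1$, where $\eta_k=e^{1-k}/c_0$. Let $\S$ consist of these signals.

Inequality \eqref{eq:pulse} is unchanged for $x/k$, so sojourns under $\sigma_k$ last at most $4k$. An unforced solution reaches $k\Cu$ only if $|x(t_0)|>3k/4$. Hence, for $u=0$ and uniformly over $\S$,
\[
|x(t)|\le2|x(t_0)|\exp\Big(-\frac\lambda2\big(t-t_0-6|x(t_0)|\big)_+\Big).
\]
Estimate iii) also holds, being invariant under scaling. The system is therefore iISS by \cite[Theorem 1]{hm}, and $T_0(r,1)=O(r)$.

Under $\sigma_k$, the constant $x\equiv k$ is a solution for the input that equals $\lambda$ during the pulses and $0$ otherwise. Let $k=\lfloor r\rfloor$. The energy of this input on $[0,e^{r/2}]$ is at most $(e^{r/2}+1)k\eta_k\chi(\lambda)$, which tends to $0$ as $r\to\infty$. So \emph{every} triple $(\beta,\rho,\chi)$ for which \eqref{eq:iiss} holds satisfies
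\[
\beta(r,e^{r/2})\ge r-2\qquad\text{for all large }r .
\]

\section{Conclusions}
\label{sec:concl}

Passing from 0-GUAS and UBEBS to iISS can lengthen transients exponentially, and we have computed the optimal exponent for three classes of systems. The results concern the exponent only, not subexponential factors. The H\"older constants of our examples grow as $\theta$ approaches its optimal value. For $a<1/n$ we have not determined the exact exponent.

\appendix
\subsection{Proof of Lemma~\ref{lem:lin}}

For positive definite $P$ and $Q$, the parallel sum $P{:}Q=(P^{-1}+Q^{-1})^{-1}$ satisfies \cite{ad}
\begin{align*}
v'(P{:}Q)v&=\min_{y+z=v}\,(y'Py+z'Qz),\\
\det(P{:}Q)&=\det P\,\det Q/\det(P+Q),
\end{align*}
and the minimizer is linear in $v$. We also use
\begin{align}\label{eq:F}
0<P\le Q\quad\Longrightarrow\quad Q\le\frac{\det Q}{\det P}\,P,
\end{align}
which holds because all eigenvalues of $P^{-1}Q$ are at least $1$.

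Choose $h>0$ so large that $\Lambda=e^{2Lh}$ and $\omega=\Lambda^\kappa$ satisfy $\omega^{n+1}>(4\Lambda)^n$. Then
\[
\varpi:=1-\frac{n\log(4\Lambda/\omega)}{\log\omega}>0 .
\]
Let $I=[0,MT]$ and $N=\lfloor MT/h\rfloor$, and let $\Phi$ be a fundamental matrix of $\dot y=Ay$. For $0\le k\le N$ put $G_k=\Phi(kh)'\Phi(kh)$ and $|v|_k^2=v'G_kv$. The eigenvalues of $G_{k+1}^{-1}G_k$ lie in $[1/\Lambda,\Lambda]$.

{\em Claim:} At least $\varpi N$ indices $s\in\{0,\dots,N-1\}$ have the following property. For each $q\in\{0,\dots,N\}$ there is a splitting $v=v^-+v^+$, linear in $v\in\R^n$, such that
\begin{align}\label{eq:split}
|v^\pm|_k\le C_1\omega^{|k-s|/2}|v|_q\quad\text{whenever }\pm(k-q)\ge0,
\end{align}
where $C_1=3\cdot2^{n/2}\omega^{3/2}$.

{\em Step 1: choice of $s$.} Define
\[
P_{k,q}=\sum_{j=k}^q\omega^{k-j}G_j,\quad P_k=P_{k,N},\quad\bar P_k=\sum_{j=0}^k\omega^{j-k}G_j .
\]
All three dominate $G_k$. Hence, for $0\le k<N$, the numbers
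\begin{align*}
d_k&=\log\frac{\det(G_k^{-1}+\omega G_{k+1}^{-1})}{\det(G_k^{-1}+\omega P_{k+1}^{-1})},\\
\bar d_k&=\log\frac{\det(G_{k+1}^{-1}+\omega G_k^{-1})}{\det(G_{k+1}^{-1}+\omega\bar P_k^{-1})}
\end{align*}
are nonnegative. Reversing the sequence $(G_k)$ interchanges their roles. Put $m_k=\log\det(\omega^{-1}\Id+G_{k+1}^{-1}G_k)$, and define $\bar m_k$ by swapping $G_k$ and $G_{k+1}$. For $k<q$,
\begin{align*}
P_{k,q}&=G_k+\omega^{-1}P_{k+1,q}\\
&=\omega^{-1}P_{k+1,q}\,(G_k^{-1}+\omega P_{k+1,q}^{-1})\,G_k .
\end{align*}
Taking determinants,
\begin{align}\label{eq:tel}
\log\frac{\det P_{k,q}}{\det P_{k+1,q}}\le m_k,\qquad
\log\frac{\det P_k}{\det P_{k+1}}=m_k-d_k .
\end{align}
Since $P_0\ge G_0$ and $P_N=G_N$, summation gives
\[
\sum_kd_k\le\sum_km_k+\log\frac{\det G_N}{\det G_0}.
\]
Adding the reversed inequality yields $\sum(d_k+\bar d_k)\le\sum(m_k+\bar m_k)$. Each eigenvalue $\mu$ of $G_{k+1}^{-1}G_k$ contributes
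\[
\log\big(1+\omega^{-2}+\mu/\omega+1/(\mu\omega)\big)\le\log(4\Lambda/\omega)
\]
to $m_k+\bar m_k$. Therefore
\begin{align}\label{eq:budget}
\sum_k(d_k+\bar d_k)\le(1-\varpi)N\log\omega .
\end{align}

Call $s$ \emph{good} if the average of $d_k$ over each block $\{s,\dots,j\}$, and the average of $\bar d_k$ over each block $\{j,\dots,s\}$, is at most $\log\omega$. Proceeding greedily from the left, we can cover the indices that violate the first condition by disjoint blocks on which the average of $d_k$ exceeds $\log\omega$. As $d_k\ge0$, there are at most $\sum d_k/\log\omega$ such indices. The second condition is symmetric. By \eqref{eq:budget}, at least $\varpi N$ indices are good. Fix a good $s$.

{\em Step 2: splitting at $s$.} From $d_s,\bar d_s\le\log\omega$ and \eqref{eq:F},
\begin{align*}
G_s^{-1}+\omega G_{s+1}^{-1}&\le\omega G_s^{-1}+\omega^2P_{s+1}^{-1},\\
G_{s+1}^{-1}+\omega G_s^{-1}&\le\omega G_{s+1}^{-1}+\omega^2\bar P_s^{-1}.
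\end{align*}
Their sum gives $G_s^{-1}\le\omega^2(\bar P_s^{-1}+P_{s+1}^{-1})$, that is, $\bar P_s{:}P_{s+1}\le\omega^2G_s$. So each $y$ splits linearly as $y^-+y^+$ with $(y^-)'\bar P_sy^-+(y^+)'P_{s+1}y^+\le\omega^2|y|_s^2$. Together with $|y^+|_s\le|y|_s+|y^-|_s$, this implies
\begin{align}\label{eq:ats}
|y^\pm|_k\le2\omega\,\omega^{|k-s|/2}|y|_s\quad\text{whenever }\pm(k-s)\ge0 .
\end{align}

{\em Step 3: splitting at $q$.} Let $q>s$ and $X=P_{s,q}{:}(\omega^{s-q}P_q)$. Both arguments dominate $\omega^{s-q}G_q$, so $X\ge\frac12\omega^{s-q}G_q$. Their sum dominates $P_s$. By \eqref{eq:tel} and the goodness of $s$,
\[
\frac{\det X}{\det(\omega^{s-q}G_q)}\le\frac{\det P_{s,q}}{\det G_q}\,\frac{\det P_q}{\det P_s}\le\exp\sum_{k=s}^{q-1}d_k\le\omega^{q-s}.
\]
Now \eqref{eq:F} gives $X\le2^{n-1}G_q$. Hence $v$ splits linearly as $y+z$, where $|y|_k$ for $s\le k\le q$, and $|z|_k$ for $k\ge q$, are at most $2^{n/2}\omega^{(k-s)/2}|v|_q$. Split $y$ by \eqref{eq:ats} and set
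\[
v^-=y^-=y-y^+,\qquad v^+=z+y^+ .
\]
Use the first expression for $v^-$ when $k\le s$ and the second when $s\le k\le q$. This proves \eqref{eq:split} with constant $3\cdot2^{n/2}\omega$. For $q\le s$, the reversed argument gives the same bound with centre $s+1$, which costs a factor $\omega^{1/2}$. The claim is proved.

Choose $M$ so that $\varpi N>T/h+2$ for all $T\ge1$. Then some good $s$ has $J:=[sh-T/2,sh+T/2]\subset[0,Nh]$. Given $g\in L^1(J)$, split $v(\tau)=\Phi(\tau)^{-1}g(\tau)$ with $q=\lfloor\tau/h\rfloor$, and put
\[
(\G g)(t)=\Phi(t)\Big(\int_{J\cap\{\tau\le t\}}\!v^+(\tau)\,d\tau-\int_{J\cap\{\tau>t\}}\!v^-(\tau)\,d\tau\Big).
\]
This solves $\dot y=Ay+g$. With $k=\lfloor t/h\rfloor$ we have $|\Phi(t)v^\pm|\le e^{Lh}|v^\pm|_k$ and $|v(\tau)|_q\le e^{Lh}|g(\tau)|$. So \eqref{eq:split} gives the required bound with $D=C_1e^{3Lh}$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:shadow}}

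Let $s$ be the midpoint of $J$. Put $\ell(t)=L(T/2-|t-s|)$, and give the continuous functions on $J$ the norm $\|y\|_*=\max_Je^{\kappa\ell}|y|$. Let $J_0=\{t\in J:\ell(t)\ge\kappa LT/2\}$. Define $\hat\G g=\G(g1_{J_0})+y_0$, where $y_0$ solves $\dot y_0=Ay_0+g1_{J\setminus J_0}$ with $y_0(s)=0$. Then $\hat\G g$ solves $\dot y=Ay+g$. Since $\|A\|\le L$, we have $|y_0(t)|\le e^{-\ell(t)}\int_{J\setminus J_0}e^{\ell}|g|$. Consequently
\begin{align}\label{eq:hatG}
\|\hat\G g\|_*\le D\int_J\min\{e^{\kappa LT/2},e^{\ell}\}\,|g| .
\end{align}

Let $Q(t,y)=F(t,x(t)+y)-F(t,x(t))-A(t)y$. Then $Q(t,0)=0$ and, for $|y|,|\tilde y|\le\varepsilon_0$,
\begin{align}\label{eq:Q}
|Q(t,y)-Q(t,\tilde y)|\le K\max\{|y|,|\tilde y|\}^a|y-\tilde y| .
\end{align}
Consider $\Psi(y)=\hat\G(Q(\cdot,y)-w)$ on the ball $\|y\|_*\le\delta$, with $\delta\le\varepsilon_0$. By \eqref{eq:hatG} and \eqref{eq:Q}, its Lipschitz constant is at most
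\[
DK\delta^a\int_Je^{(1-\kappa(1+a))\ell}\le c_2D\delta^a,\quad c_2:=\frac{2K}{L(\kappa(1+a)-1)} .
\]
Take $c=\frac12\min\{\varepsilon_0,(2c_2)^{-1/a}\}$ and $\delta=2cD^{-1/a}$. The Lipschitz constant is then at most $1/2$, and $\|\Psi(0)\|_*\le De^{\kappa LT/2}\int_J|w|\le\delta/2$. So $\Psi$ has a fixed point $y$ in the ball. The function $z=x+y$ solves $\dot z=F(t,z)$, and $|z-x|\le\varepsilon_0$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:visit}}

In case b), choose $\kappa$ with $n/(n+1)<\kappa<\min\{1,2\theta\}$. Then $\kappa(1+a)>1$. Apply Lemma~\ref{lem:lin} to $A(t)=\partial_\xi F(t,x(t))$. For large $T$, Lemma~\ref{lem:shadow} applies on the resulting subinterval, and \eqref{eq:obs} concludes.

In case c), choose $\kappa\in((n-1)/n,1)$ and $\gamma\in(0,1)$ with
\begin{align}\label{eq:gamma}
\kappa L/2+2\gamma<\theta L .
\end{align}
Take $M$ from Lemma~\ref{lem:lin} in dimension $n-1$. Below, $C$ denotes constants depending only on $\kappa$, $\gamma$ and the data. Put $\nu(t)=F(x(t))$.

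{\em Case 1: $|\nu(t_1)|\le e^{-\gamma T}$ for some $t_1\in I$.} Let $\xi=x(t_1)$ and $A=\partial_\xi F(\xi)$. Some vertical line with abscissa in $(0,\gamma/3)$ is at distance at least $\gamma/(6n+6)$ from the spectrum of $A$. It cuts the complex disc of radius $L+1$ into two parts. On their boundaries the resolvent of $A$ is bounded by $C$, by Cramer's rule. The Riesz projection $\Pi$ of the left part thus satisfies
\[
\|e^{At}\Pi\|\le Ce^{\gamma t/3},\qquad\|e^{-At}(\Id-\Pi)\|\le C,\qquad t\ge0 .
\]
Integrating the first component forward and the second backward gives a solution operator $\G$ for $\dot y=Ay+g$ on $[0,T]$. Its norm for the supremum norms is at most $D=CTe^{\gamma T/3}$.

Let $Q(y)=F(\xi+y)-F(\xi)-Ay$. For large $T$ we have $\delta:=2De^{-\gamma T}\le\varepsilon_0$ and $DK\delta\le1/2$. By \eqref{eq:Q}, $y\mapsto\G(F(\xi)+Q(y))$ is then a contraction of the ball of radius $\delta$ into itself. Hence the constant curve $\xi$ is shadowed on $[0,T]$, and $|\xi|\le2\varepsilon_0$ by \eqref{eq:obs}.

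{\em Case 2: $|\nu|>e^{-\gamma T}$ on $I$.} Let $A(t)=\partial_\xi F(x(t))$, so that $\dot\nu=A\nu+Aw$. Also $|\nu|\le LR$. Put $\hat\nu=\nu/|\nu|$ and $\Omega=\dot{\hat\nu}\hat\nu'-\hat\nu\dot{\hat\nu}'$. This matrix is skew-symmetric and $\Omega\hat\nu=\dot{\hat\nu}$. So $\dot U=\Omega U$ has an orthogonal solution $U=[\hat\nu\ \ U_\perp]$. In the frame $U$, the matrix $A$ becomes $U'(A-\Omega)U$. Substituting
\[
\dot{\hat\nu}=A\hat\nu+\frac{Aw}{|\nu|}-\hat\nu\,\frac d{dt}\log|\nu|
\]
shows that $U'(A-\Omega)U=\tilde A+E$, where
\[
\tilde A=\begin{bmatrix}\frac d{dt}\log|\nu|&\hat\nu'(A+A')U_\perp\\[2pt]0&U_\perp'AU_\perp\end{bmatrix},\qquad\|E\|\le\frac{2L|w|}{|\nu|}.
\]

By Lemma~\ref{lem:lin}, the lower block is $(\kappa,C)$-solvable on a subinterval $J$ of length $T$. Solve the first row with value zero at the midpoint of $J$. Its transition function is $|\nu(t)|/|\nu(\tau)|\le LRe^{\gamma T}$, and the off-diagonal block has norm at most $2L$. So $\tilde A$ is $(\kappa,D)$-solvable on $J$ with $D=Ce^{\gamma T}\ge1$, through an operator $\G$.

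The norm of $g\mapsto E\G g$ on $L^1(J)$ is at most $2LDe^{(\kappa L/2+\gamma-\theta L)T}$. By \eqref{eq:gamma}, this is at most $1/2$ for large $T$. The operator $\G(\Id-E\G)^{-1}$ then shows that $\tilde A+E$, and hence $A$, is $(\kappa,2D)$-solvable on $J$. Finally, $\kappa>1/2$, and \eqref{eq:gamma} gives $e^{-\theta LT}\le c(2D)^{-2}e^{-\kappa LT/2}$ for large $T$. Lemma~\ref{lem:shadow} with $a=1$ and \eqref{eq:obs} conclude.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:model}}

1) Let $v(y)$ be the length of $[0,|y|]\setminus[1/2,3/2]$, so that $|y|/3\le v(y)\le|y|$. Where $x_j\notin[1/2,3/2]$ we have $\varphi(x_j-1)=0$, and so $\frac d{dt}v(x_j)\le|u_j|$ a.e. Where $x_j\in[1/2,3/2]$ we have $v(x_j)=1/2$, and the derivative vanishes a.e. Take $V(\xi)=|(v(\xi_1),\dots,v(\xi_n))|$ and use Minkowski's inequality.

2) We always have $|\varphi(x_j-1)|\le\lambda|x_j|/2$. Outside $\Cu$ we have $\psi_\iota=1$, so each $|x_j|$ decays at rate at least $\lambda/2$. In particular, the hyperplanes $x_j=3/4$ and $x_j=5/4$ are crossed only downwards, and transversally. A solution can therefore leave $\Cu$ only through a lower face, and it cannot return. During the sojourn $|x|$ grows by a factor of at most $5/3$. This gives iv).

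3) Let $\Theta$ be the solution of $\varphi\,\Theta_y=\Theta$ on $[-1/4,1/4]$ that equals the identity near $0$, where $\Theta_y$ denotes its derivative. The function $\Theta_y$ is continuous and positive. Evaluating $\Theta$, $\Theta_y$ and $\varphi$ at $x_j-1$, we get
\begin{align*}
\frac d{dt}\big(e^{-S}\Theta\big)&=e^{-S}\Theta_y\big[(\varsigma_j-\dot S)\varphi-\lambda\psi_\iota(x)x_j\big]\\
&\le-\tfrac34\lambda(\min\Theta_y)\,e^{-S}\psi_\iota(x).
\end{align*}
Integrate over $[t_-,t_+]$ and use $|\Theta(y)|\le(\max\Theta_y)|y|$. This gives \eqref{eq:valley} with $c_0=\frac34\lambda\min\Theta_y/\max\Theta_y$.\hfill$\blacksquare$

\end{document}
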